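# Minimal realizations of LPV behaviors over non-convex scheduling sets can require non-computable coefficients

Claude

*Autonomous unpublished manuscript*

**Abstract.** Petreczky, Tóth and Mercère showed that, under a regularity condition, linear algebra turns an affine LPV state-space representation into a minimal realization of its behavior. This paper shows how far that can fail in discrete time when the scheduling set is non-convex and the state matrices are singular. We treat a class of scheduling sets which includes $\{0,1\}\times[0,1]$ and the set describing linear interpolation between three local models. Over these two sets, minimality is $\Pi^1_1$-complete, already for observable single-input single-output systems of bounded dimension. Moreover, for every $j\ge1$ there is a rational system which can be shortened by $j$ states using real coefficients, but by no state using computable ones. Over finite rational scheduling sets, rational systems always have minimal realizations with computable coefficients, but a three-state example shows that algebraic coefficients do not suffice.

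## I. Introduction

A *linear parameter-varying* (LPV) model is a linear system whose matrices depend on an external *scheduling* signal. Its *manifest behavior* is the set of all output, input and scheduling trajectories that it can produce from some initial state [3], [4]. A basic task of realization theory is to reproduce this set with as few states as possible. We study this task for LPV state-space representations with affine dependence on the scheduling variable (*LPV-SSAs*).

**Prior work and motivation.** If one realizes input-output functions, each attached to a fixed initial state, then the minimal dimension is a Hankel rank. This holds for LPV-SSAs, switched systems and state-linear systems [2], [5], [6], and for weighted automata [7].

Petreczky, Tóth and Mercère [1] obtained a similar theory for manifest behaviors. They assume a *regularity certificate* (RC): the scheduling set is convex with non-empty interior and, in discrete time, all state matrices are invertible. Under RC, minimality is equivalent to observability. It is therefore a rank condition, and a rational model has a rational minimal realization. They also observed that behaviors and input-output functions can differ without RC. This raises the question of whether a more elaborate criterion and algorithm could cover all LPV-SSAs.

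Minimization is known to become harder under sign constraints. Minimal positive realization is complete for the existential theory of the reals [8], and minimal labeled Markov chains can need irrational probabilities [9]. The minimum rank of a sign pattern also depends on the field [10]. In each of these problems, however, the solutions of a given size form a semialgebraic set. The problems are thus decidable over $\mathbb R$, and algebraic numbers suffice. Many other control problems are undecidable [11], and the existence of Zeno runs of hybrid automata is even $\Sigma^1_1$-complete [12]. We know of no earlier result of that strength for minimal realization.

**Contribution.** We work in discrete time, over non-convex scheduling sets which we call *split*. They cover switched LPV models with two modes and one parameter, and models that interpolate linearly between three values of a scalar parameter. For a family of rational LPV-SSAs over any split set, we determine the minimal dimension exactly over every subfield of $\mathbb R$. This has the following consequences.

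- Minimality is $\Pi^1_1$-hard in bounded dimension, and $\Pi^1_1$-complete if the split set is semialgebraic over $\mathbb Q$. In particular, an oracle for the halting problem does not decide it.
- Requiring computable coefficients can cost arbitrarily many additional states, even though the given model is rational.
- A model can be minimal although, on every finite horizon, a smaller model has the same behavior.

We also show that none of these three phenomena occurs for rational models over a finite rational scheduling set. There, however, an integer model with five modes and three states has only minimal realizations with transcendental entries.

**Outline.** Section II fixes the terminology and lists the classical theorems we use. Section III states the results, and Section IV proves them.

## II. Preliminaries

The time axis is $\mathbb N=\{0,1,\dots\}$. Throughout, the scheduling set $\mathbb P\subseteq\mathbb R^{n_p}$ affinely spans $\mathbb R^{n_p}$. An LPV-SSA over $\mathbb P$ is a system

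$$
\Sigma:\quad x(t+1)=A(p(t))x(t)+B(p(t))u(t),\qquad y(t)=C(p(t))x(t)+D(p(t))u(t),
$$

where $p(t)\in\mathbb P$ and $A,B,C,D$ are affine matrix-valued functions. The dimension of $x(t)$ is denoted by $\dim\Sigma$. The system is *SISO* if $u$ and $y$ are scalar. Its *entries* are the coefficients of $A,B,C,D$. It is *defined over* a field $K\subseteq\mathbb R$ if its entries lie in $K$, and *rational* if they lie in $\mathbb Q$.

**Definition 1.** The *manifest behavior* $\mathcal B(\Sigma)$ consists of all $(y,u,p)$ which satisfy these equations for some state trajectory. The set of their restrictions to the times $0,\dots,T$ is $\mathcal B_T(\Sigma)$. An LPV-SSA $\Sigma'$ *realizes* $\mathcal B$ if $\mathcal B(\Sigma')=\mathcal B$. We write $\dim_K\mathcal B$ for the least dimension of a realization defined over $K$. As in [1], $\Sigma$ is *minimal* if $\dim\Sigma=\dim_{\mathbb R}\mathcal B(\Sigma)$.

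A *word* is a finite sequence $w=\mathbf p_1\cdots\mathbf p_l$ in $\mathbb P$, and $A(w)=A(\mathbf p_l)\cdots A(\mathbf p_1)$. The *free response* of a state $x$ is the function on non-empty words given by

$$f_x(w\mathbf p)=C(\mathbf p)A(w)x .$$

It satisfies $f_{A(w)x}(v)=f_x(wv)$. The system is *observable* if $x\mapsto f_x$ is injective.

Factoring out the kernel of $x\mapsto f_x$ gives the *observability reduction* [1, Procedure 1]. It is computed by linear algebra over the field of the entries, and it preserves the behavior. Its dimension is that of the space of free responses.

We abbreviate "computably enumerable" by *c.e.* A subset of $\mathbb N$ is $\Sigma^1_1$ if it is defined by an arithmetical formula preceded by an existential quantifier over $\mathbb N^{\mathbb N}$. It is $\Pi^1_1$ if its complement is $\Sigma^1_1$, and *hyperarithmetical* if it is both. Hardness and completeness refer to computable many-one reductions.

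Hyperarithmetical sets are closed under finite joins and Turing reductions. They include the halting problem and all its finite iterates, but no $\Pi^1_1$-hard set [15]. A real number is hyperarithmetical if its Dedekind cut is.

We use three classical results.

- **(T) Tarski [13].** Each first-order formula in the language of ordered rings can be effectively converted into a quantifier-free formula that is equivalent to it in every real closed field.
- **(M) Davis–Putnam–Robinson–Matiyasevich [14].** For each $\ell$ there are $s$ and an integer polynomial $U$ such that the $e$-th c.e. subset of $\mathbb N^\ell$ is $\{a:\exists b\in\mathbb N^s\ U(e,a,b)=0\}$.
- **(K) Kleene [15, Ch. 16].** For each $\Pi^1_1$ set $M$ there are uniformly computable trees $\mathcal T_e\subseteq\mathbb N^{<\mathbb N}$ such that $e\in M$ if and only if $\mathcal T_e$ has no infinite path. There is also a computable tree which has infinite paths, but no hyperarithmetical one.

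**Problem formulation.** Let $\Sigma$ be a rational LPV-SSA which need not satisfy RC.

1. How does $\dim_K\mathcal B(\Sigma)$ depend on $K$?
2. Can minimality of $\Sigma$ be decided, or at least certified?
3. Does $\mathcal B(\Sigma)$ have a minimal realization with computable entries?
4. Is the minimal dimension the limit of the minimal dimensions on finite horizons?

## III. Main results

### A. Minimal dimension and the field of coefficients

**Definition 2.** The set $\mathbb P$ is *split* if there are affine functions $g_0,g_1,r$ with rational coefficients such that:

1. $g_0g_1=0$ and $0\le r\le1$ on $\mathbb P$;
2. $\mathbb P$ contains a rational point $\mathbf o$ with $g_0(\mathbf o)=1$;
3. $\mathbb P$ contains an affinely parametrized segment $\mathbf q(\rho)$, $0\le\rho\le1$, with rational endpoints, such that $g_0(\mathbf q(\rho))=0$, $r(\mathbf q(\rho))=\rho$ and $g_1(\mathbf q(1))=1$.

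**Example 1.** The set $\{0,1\}\times[0,1]$ is split. Take $g_0=1-p_1$, $g_1=p_1$, $r=p_2$, $\mathbf o=(0,0)$ and $\mathbf q(\rho)=(1,\rho)$.

The connected set

$$\{(\max(-s,0),\max(s,0)):-1\le s\le1\}$$

is also split. Take $g_0=p_1$, $g_1=r=p_2$, $\mathbf o=(1,0)$ and $\mathbf q(\rho)=(0,\rho)$. The LPV-SSAs over this set are exactly the models whose matrices are interpolated linearly between their values at $s=-1,0,1$.

**Definition 3.** A set $S\subseteq\mathbb R\setminus\{0\}$ is *admissible* if it has Lebesgue measure zero and its complement is the union of a c.e. family of intervals $[a,b]$ with rational $a\le b$. A *description* of $S$ is a program enumerating such a family.

The empty set is admissible, and so is $\{\alpha\}$ for every computable $\alpha\ne0$. Below, $[K(\alpha):K]=\infty$ when $\alpha$ is transcendental over $K$.

**Theorem 1.** *Let $\mathbb P$ be split and let $k\ge2$. There are a constant $N_k$ and an algorithm with the following property. Given a description of an admissible set $S$, it returns an integer $n$ and an observable rational SISO LPV-SSA $\Sigma$ over $\mathbb P$ such that $\dim\Sigma=n+k\le N_k$ and:*

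1. *for every subfield $K$ of $\mathbb R$,*
$$\dim_K\mathcal B(\Sigma)=n+\min\Big(\{k\}\cup\{[K(\alpha):K]:\alpha\in S\}\Big);\tag{1}$$
2. *for every $T$, some rational LPV-SSA $\Sigma_T$ of dimension at most $n+1$ satisfies $\mathcal B_T(\Sigma_T)=\mathcal B_T(\Sigma)$.*

The proof occupies Sections IV-A to IV-C. The lower bound in (1) applies to all LPV-SSAs over $\mathbb P$ defined over $K$, with no assumption on their structure.

For $K=\mathbb R$, the minimal dimension is $n+k$ if $S$ is empty and $n+1$ otherwise. In the second case, a minimal realization can be defined over $K$ exactly when $K$ meets $S$. For example, $S=\{\pi\}$ gives a rational model such that the entries of every minimal realization generate a field containing $\pi$.

### B. Minimality and minimization

**Corollary 1.** *Let $\mathbb P$ be split and let $k\ge2$. Minimality is $\Pi^1_1$-hard for observable rational SISO LPV-SSAs over $\mathbb P$ of dimension at most $N_k$. This remains true under the promise that the system is either minimal or can be shortened by $k-1$ states. If $\mathbb P$ is also semialgebraic over $\mathbb Q$, then minimality of rational LPV-SSAs over $\mathbb P$ is $\Pi^1_1$-complete.*

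Over a split set, therefore, neither minimality nor non-minimality has a sound and complete system of mechanically checkable finite certificates. No computable list of rank conditions, even an infinite one, characterizes minimality. No algorithm approximates the minimal dimension within an additive constant, even with a hyperarithmetical oracle.

The next statement concerns a single model.

**Corollary 2.** *Let $\mathbb P$ be split and let $k\ge2$. There is an observable rational SISO LPV-SSA $\Sigma$ over $\mathbb P$ whose behavior has minimal dimension $\dim\Sigma-(k-1)$, while every realization with hyperarithmetical entries has dimension at least $\dim\Sigma$. In particular, every minimal realization has a non-computable entry.*

Taking $S=\emptyset$ in Theorem 1 answers the fourth question.

**Corollary 3.** *Let $\mathbb P$ be split and let $k\ge2$. There is a minimal rational SISO LPV-SSA over $\mathbb P$ whose behavior on each finite horizon is reproduced by a rational LPV-SSA with at least $k-1$ fewer states.*

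**Remark 1.** If $\mathbb P$ is bounded, these systems can be taken quadratically stable. Replace $(A,B)$ by $(\varepsilon A,\varepsilon B)$ for a small rational $\varepsilon>0$. For every LPV-SSA, this multiplies the trajectories $y(t),u(t)$ by $\varepsilon^t$, so all the minimal dimensions above are unchanged.

### C. Finite scheduling sets

A split set contains a segment. For finite sets, which describe linear switched systems, the three corollaries fail.

**Theorem 2.** *Let $\mathbb P\subset\mathbb Q^{n_p}$ be finite and let $\Sigma$ be rational. Suppose that for every $T$ some LPV-SSA of dimension $n'$ reproduces $\mathcal B_T(\Sigma)$. Then $\mathcal B(\Sigma)$ has a realization of dimension $n'$ with computable entries. In particular, $\mathcal B(\Sigma)$ has a minimal realization with computable entries, and the minimal rational LPV-SSAs over $\mathbb P$ form a c.e. set.*

Here "computable" cannot be improved to "algebraic".

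**Example 2.** Let $\mathbb P\subset\mathbb R^4$ consist of the origin and the four unit vectors, and call these points the modes $1,\dots,5$. They are affinely independent, so the matrices of each mode can be chosen freely. For $\alpha\ne0$, define $\Sigma^*$ and $\Sigma^\alpha$ by the following maps $x\mapsto A(i)x$.

| mode $i$ | $\Sigma^*$ | $\Sigma^\alpha$ |
|---|---|---|
| 1 | $(x_1,\ -x_2,\ x_3)$ | $(-x_1,\ x_2)$ |
| 2 | $(x_1,\ x_1-x_2,\ x_1-2x_2+x_3)$ | $(-x_1,\ x_2-x_1)$ |
| 3 | $(x_1,\ 0,\ x_3)$ | $(x_1/\alpha,\ x_2)$ |
| 4 | $(x_1,\ 0,\ 0)$ | $(x_1,\ 0)$ |
| 5 | $(0,0,0)$ | $(0,0)$ |

In both systems, a scalar input is added to the last coordinate of the next state. The output is the last coordinate of the current state in mode 5, and zero in the other modes.

**Theorem 3.** *The behavior of the integer system $\Sigma^*$ has minimal dimension two, and $\Sigma^\alpha$ realizes it for every transcendental $\alpha$. In every two-dimensional realization, the state matrix of mode 3 has a transcendental determinant.*

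### D. Comparison with earlier results

Theorem 1 is consistent with [1], since our systems violate both parts of RC. It shows that the minimality test and the minimization procedure of [1] have no effective replacement on the whole class of discrete-time LPV-SSAs defined there.

The difference from the Hankel-rank theory [2], [5], [6] lies in the order of quantifiers. To reproduce a behavior, one may choose the initial state after seeing the scheduling signal. Along suitable signals it then matters only whether a certain output sample can be non-zero. A realization must therefore satisfy infinitely many polynomial *inequations*. Unlike equations, these need not reduce to finitely many.

## IV. Proofs of the results

Objects belonging to a second system $\Sigma'$ carry a prime.

### A. Auxiliary results: what a behavior determines

**Lemma 1.** *$\mathcal B(\Sigma)=\mathcal B(\Sigma')$ if and only if $\mathcal B_T(\Sigma)=\mathcal B_T(\Sigma')$ for all $T$.*

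*Proof.* Necessity is clear. For sufficiency, fix $(y,u,p)\in\mathcal B(\Sigma)$. The initial states of $\Sigma'$ which reproduce it up to time $T$ form a non-empty affine subspace. These subspaces decrease with $T$, so they stabilize and have a common point. The other inclusion is symmetric. ∎

**Lemma 2.** *Suppose that $\mathcal B(\Sigma)=\mathcal B(\Sigma')$.*

*(a) For each non-empty word $w$, we have $f_x(w)=0$ for all $x$ if and only if $f'_{x'}(w)=0$ for all $x'$.*

*(b) If $x$ lies in the span of the states of $\Sigma$ reachable from zero, then $f_x=f'_{x'}$ for some $x'$.*

The proof of (b) adapts that of [1, Theorem 1]. We replace the universal scheduling signal used there by a word which determines the final state, an idea familiar from homing sequences and from [16].

*Proof.* For (a), extend $w$ to a scheduling signal and compare the trajectories with zero input.

For (b), let $\mathcal N_w$ be the space of all $f'_{A'(w)x'}$ such that the zero-input output from $x'$ vanishes along $w$. Choose $w$ with $\dim\mathcal N_w$ least. Suppose that $f(v)\ne0$ for some $f\in\mathcal N_w$ and some word $v$. Every element of $\mathcal N_{wv}$ is the shift by $v$ of an element of $\mathcal N_w$ which vanishes at $v$. Hence $\dim\mathcal N_{wv}<\dim\mathcal N_w$, a contradiction. So $\mathcal N_w=0$.

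Start $\Sigma$ at zero, apply zero input along $w$, and then apply an arbitrary pair $(u,p)$. Some initial state of $\Sigma'$ yields the same trajectory. After $w$, the state of $\Sigma$ is zero and the state of $\Sigma'$ has zero free response. Thus both systems have the same zero-state response to $(u,p)$.

Consequently, the states reached from zero in $\Sigma$ and $\Sigma'$ by the same finite input and scheduling sequence have equal free responses. Linearity gives (b). ∎

### B. The construction

Fix a split set $\mathbb P$, an integer $k\ge2$ and an admissible set $S$, described by a c.e. family of intervals $\mathcal I$. Let $E$ be the space of real polynomials in $X$ of degree less than $k$. Its dual $E^*$ has coordinates $\theta(X^i)$, $0\le i<k$. Evaluation at $\alpha$ is denoted by $\delta_\alpha\in E^*$.

The system will have a reachable part $V$ and $k$ further states, forming a copy of $E^*$. Scheduling words will pair these further states with polynomials which are zero or have no root in $S$. For $\alpha\in S$, the single state $\delta_\alpha$ will then do the work of all of $E^*$.

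A *test* is an expression

$$\varphi(\rho)=\varphi_0+\rho_1\varphi_1+\dots+\rho_{k-1}\varphi_{k-1},\qquad\rho\in[0,1]^{k-1},$$

where the $\varphi_j\in E$ have integer coefficients. It is *valid* if one finite subfamily of $\mathcal I$ covers all real roots of all the non-zero polynomials $\varphi(\rho)$.

**Lemma 3.**

*(a) The set of valid tests is c.e., uniformly in the description of $S$.*

*(b) The tests $(2\rho_j-\nu)X^i$ are valid for $1\le j<k$, $0\le i<k$ and $\nu\in\{0,1,2\}$.*

*(c) Every non-zero $\psi\in E$ with no root in $S$ is a scalar multiple of $\varphi(\rho)$ for some valid test $\varphi$ and some $\rho\in[0,1]^{k-1}$.*

*Proof.* For a given finite subfamily, the covering condition is decidable by (T). This gives (a). Part (b) holds because $0\notin S$.

For (c), take $\psi$ monic and write $\psi=\psi_1\psi_2$. Here $\psi_1$ is the product of the factors $X-a$ over the rational roots $a$ of $\psi$, with multiplicity. Finitely many intervals of $\mathcal I$ cover the roots of $\psi_1$. The real roots of $\psi_2$ are irrational, so they lie in the *interiors* of finitely many intervals of $\mathcal I$.

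Let $l=\deg\psi_2\le k-1$. Choose a small rational box containing the vector of the $l$ lower coefficients of $\psi_2$. By continuity of complex roots, every monic polynomial of degree $l$ with lower coefficients in this box has its real roots in the same intervals. Parametrize the box affinely by $\rho_1,\dots,\rho_l$, multiply by $\psi_1$, and clear denominators. The result is the required test. ∎

A test has $k^2$ integer coefficients. For $z=(z_1,\dots,z_m)$ with $m\ge2k^2$, let $\varphi^z$ have the coefficients $z_1-z_2,\ z_3-z_4,\dots$, in a fixed order. By Lemma 3(a) and (M), we can compute an integer polynomial $H$ such that

$$\{\varphi^z:z\in\mathbb N^m,\ H(z)=0\}\ \text{ is the set of valid tests.}\tag{2}$$

The number $m$ and an upper bound $d\ge1$ for $\deg H$ depend only on $k$.

We now define a SISO system $\widehat\Sigma$. Its state space is the direct sum of three groups of blocks.

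**Registers.** For $0\le j\le k-1$, let $R_j=\mathbb R\times(E^*)^{j+1}$. For $j<k-1$, the map $A(\mathbf p)$ sends $R_j$ to $R_{j+1}$ by

$$(\mu,\theta_0,\dots,\theta_j)\mapsto(\mu,\theta_0,\dots,\theta_j,\ r(\mathbf p)\theta_0).$$

**Counters.** For $0\le j\le m$, let $\Pi_j$ be the space of polynomials of total degree at most $d$ in $z_j,\dots,z_m$. Here $z_0$ is an extra dummy variable, and the $\Pi_j$ are regarded as separate summands. The map $A(\mathbf p)$ sends $R_{k-1}$ to $\Pi_0$ by $g_1(\mathbf p)\iota$, where

$$\iota(\mu,\theta_0,\dots,\theta_{k-1})(z)=\mu H(z)+\sum_{j=0}^{k-1}\theta_j(\varphi^z_j).$$

For $G\in\Pi_j$, put

$$A(\mathbf p)G=\underbrace{g_0(\mathbf p)\,G(z_j+1,z_{j+1},\dots)}_{\in\,\Pi_j}+\underbrace{g_1(\mathbf p)\,G(0,z_{j+1},\dots)}_{\in\,\Pi_{j+1}}.$$

For $j=m$, the second term is omitted and becomes the output: $C(\mathbf p)G=g_1(\mathbf p)G(0)$. On all other blocks $C(\mathbf p)=0$. This way of evaluating a polynomial along a word is standard for weighted automata [17].

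**Input states.** Identify $E^*$ with $\{0\}\times E^*\subset R_0$. Let $e_1,\dots,e_N$ be the coordinate vectors of the registers and counters, except those of this copy of $E^*$. Add basis vectors $a_1,\dots,a_N,b_1,\dots,b_N$, set $a_{N+1}=0$, and define

$$A(\mathbf p)a_i=g_0(\mathbf p)a_{i+1}+g_1(\mathbf p)b_i,\qquad A(\mathbf p)b_i=g_0(\mathbf p)e_i,\qquad B(\mathbf p)=a_1,\qquad D(\mathbf p)=0.$$

The system $\widehat\Sigma$ is rational, and its dimension $N_k$ depends only on $k$. Its state space is $V\oplus E^*$, where $V$ is spanned by all $a_i,b_i,e_i$. Both $A(\mathbf p)$ and $B(\mathbf p)$ have their image in $V$.

Abbreviate the letters $\mathbf o$ and $\mathbf q(1)$ by $\mathtt0$ and $\mathtt1$. At these letters, $(g_0,g_1)$ equals $(1,0)$ and $(0,1)$ respectively. Starting from $a_1$, the words $\mathtt0^{i-1}$, $\mathtt0^{i-1}\mathtt1$ and $\mathtt0^{i-1}\mathtt{10}$ lead to $a_i$, $b_i$ and $e_i$. Hence $V$ is exactly the span of the states reachable from zero.

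For $z\in\mathbb N^m$ and $\rho\in[0,1]^{k-1}$, define the words

$$v(z)=\mathtt{11}\,\mathtt0^{z_1}\mathtt1\cdots\mathtt0^{z_m}\mathtt1,\qquad w(\rho,z)=\mathbf q(\rho_1)\cdots\mathbf q(\rho_{k-1})\,v(z).$$

**Lemma 4.** *The system $\widehat\Sigma$ has the following properties.*

*(a) Fix a scheduling signal and let $u=0$. Either all states in $R_0$ produce zero output, or there are $\tau\in\mathbb N$, $\gamma\in\mathbb R$, $\rho\in[0,1]^{k-1}$ and $z\in\mathbb N^m$ with $\sum_i z_i\le\tau$ such that the following holds. The output from each $(\mu,\theta)\in R_0$ vanishes except at time $\tau$, where it equals*
$$\gamma\,[\mu H(z)+\theta(\varphi^z(\rho))].$$

*(b) If a state $x$ has component $\bar x$ in $R_{k-1}$ and component $(\mu,\theta)$ in $R_0$, then*
$$f_x(v(z))=\iota(\bar x)(z),\qquad f_x(w(\rho,z))=\mu H(z)+\theta(\varphi^z(\rho)).\tag{3}$$

*(c) $A(w)=0$ for every word $w$ of length $L=k+m+1$ whose letters lie on the segment $\mathbf q$.*

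*Proof.* (a) Put $\rho_j=r(p(j-1))$. After $k-1$ steps the state is $(\mu,\theta,\rho_1\theta,\dots,\rho_{k-1}\theta)\in R_{k-1}$. The map $\iota$ sends it to the polynomial $\mu H(z)+\theta(\varphi^z(\rho))$.

Since $g_0g_1=0$ on $\mathbb P$, each step in the counters does one of two things, up to a scalar factor. It either shifts the current variable by one, or sets that variable to zero and leaves the block. The alternative and the factor depend only on $p$. Output occurs only on leaving $\Pi_m$, after which the state is zero. Take $z_j$ to be the number of shifts made in $\Pi_j$.

(b) The word $v(z)$ contains $m+2$ letters $\mathtt1$. A state in $R_{k-1}$ uses the first to enter $\Pi_0$ and the others to leave $\Pi_0,\dots,\Pi_m$. Its output at the last letter is therefore $\iota(\bar x)(z)$.

No other block contributes to this output. States in the counters have become zero before the last letter. States in $R_j$ with $j<k-1$ spend the first $\mathtt1$ inside the registers, and too few remain. The input states are annihilated by the prefix $\mathtt{11}$. This proves the first formula.

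Along $\mathbf q(\rho_1)\cdots\mathbf q(\rho_{k-1})$ we have $g_0=0$, so the input states feed nothing into the registers. The component in $R_{k-1}$ after this prefix is thus $(\mu,\theta,\rho_1\theta,\dots,\rho_{k-1}\theta)$. This gives the second formula.

(c) When $g_0=0$, each step advances along the chain $R_0\to\dots\to R_{k-1}\to\Pi_0\to\dots\to\Pi_m\to0$. The input states vanish within two steps. ∎

### C. Minimal dimension: proof of Theorem 1

Let $\mathcal F=\{f_x:x\in V\}$ and $n=\dim\mathcal F$. Let $\Sigma$ be the observability reduction of $\widehat\Sigma$, and let $\mathcal B$ be their common behavior.

Suppose that $f_{x+\theta}=0$ with $x\in V$ and $\theta\in E^*$. Applying (2) and (3) to the valid tests $2\rho_1X^i$ gives $\theta=0$. Hence $\dim\Sigma=n+k$.

**The upper bound in (1).** For a subspace $\Theta\subseteq E^*$, let $\widehat\Sigma_\Theta$ be the restriction of $\widehat\Sigma$ to the invariant subspace $V\oplus\Theta$. Its observability reduction has dimension at most $n+\dim\Theta$. We claim that $\widehat\Sigma_\Theta$ realizes $\mathcal B$ whenever $\delta_\alpha\in\Theta$ for some $\alpha\in S$.

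By linearity, it suffices to reproduce the zero-input output from each $\theta\in E^*$ along each scheduling signal. If this output is not zero, take $\tau,\gamma,\rho,z$ from Lemma 4(a). Then $\gamma\ne0$ and $\varphi^z(\rho)\ne0$.

- If $H(z)\ne0$, a multiple of the state $(1,0)\in R_0\cap V$ gives the same output.
- If $H(z)=0$, the test $\varphi^z$ is valid, so $\delta_\alpha(\varphi^z(\rho))\ne0$. A multiple of $\delta_\alpha$ gives the same output.

This proves the claim.

Now let $\alpha\in S$ have minimal polynomial $h$ over $K$, of degree $l<k$. Let $\Theta$ be the annihilator of the multiples of $h$ in $E$. It has dimension $l$, has a basis over $K$, and contains $\delta_\alpha$. Hence $\dim_K\mathcal B\le n+l$. The system $\Sigma$ itself gives $\dim_K\mathcal B\le n+k$.

**Finite horizons.** Fix $T$. Only finitely many $z\in\mathbb N^m$ satisfy $\sum_i z_i\le T$ and $H(z)=0$. The corresponding tests are valid, so the real roots of all their non-zero values $\varphi^z(\rho)$ form a bounded set. Choose an integer $\alpha$ outside this set, and let $\Theta=\mathbb R\delta_\alpha$.

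The preceding argument applies whenever $\tau\le T$. If $\tau>T$, the output from $\theta$ vanishes up to time $T$. Thus $\mathcal B_T(\widehat\Sigma_\Theta)=\mathcal B_T(\Sigma)$, and the observability reduction of $\widehat\Sigma_\Theta$ proves part 2.

**The lower bound in (1).** Let $\Sigma'$ be a realization of $\mathcal B$ defined over $K$, of dimension $n'<n+k$. We must find $\alpha\in S$ with $[K(\alpha):K]\le n'-n$.

*Step 1: after $k-1$ letters on the segment, every free response lies in $\mathcal F$.* Put

$$V'=\{x'\in\mathbb R^{n'}:f'_{x'}\in\mathcal F\}.$$

This subspace is invariant under all $A'(\mathbf p)$, because $\mathcal F$ is closed under shifts. By Lemma 2(b), it maps onto $\mathcal F$. Its codimension $c$ therefore satisfies $c\le n'-n\le k-1$.

Define

$$W_0=\mathbb R^{n'},\qquad W_{j+1}=V'+\sum_{s\in[0,1]}A'(\mathbf q(s))W_j .$$

This sequence decreases, and it is constant once two consecutive terms agree. Let $w$ be a word of length $L$ on the segment. By Lemmas 4(c) and 2(a), we have $f'_{x'}(wv)=0$ for all $x'$ and all non-empty $v$. Hence $A'(w)x'\in V'$, and so $W_L=V'$.

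The sequence thus decreases strictly until it reaches $V'$, which takes at most $c$ steps. In particular, $W_{k-1}=V'$.

*Step 2: each state of $\Sigma'$ acts on valid tests as a fixed element of $E^*$.* Choose a linear map $J:V'\to V$ with $f_{Jx'}=f'_{x'}$. Fix $x'\in\mathbb R^{n'}$. By Step 1, the state

$$J\,A'(\mathbf q(\rho_{k-1}))\cdots A'(\mathbf q(\rho_1))\,x'$$

is defined for all $\rho\in[0,1]^{k-1}$. Let $(\mu(\rho),\theta_0(\rho),\dots,\theta_{k-1}(\rho))$ be its component in $R_{k-1}$. This component is affine in each $\rho_j$ separately. By the first formula in (3),

$$f'_{x'}(w(\rho,z))=\sum_{j=0}^{k-1}\theta_j(\rho)(\varphi^z_j)\qquad\text{whenever }H(z)=0.\tag{4}$$

Choose $z$ with $H(z)=0$ and $\varphi^z=(2\rho_j-\nu)X^i$, where $\nu\in\{0,1,2\}$. At every point $\rho$ with $\rho_j=\nu/2$, we have $\varphi^z(\rho)=0$. By (3), all free responses of $\widehat\Sigma$ then vanish at $w(\rho,z)$. Lemma 2(a) and (4) give

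$$2\theta_j(\rho)(X^i)-\nu\,\theta_0(\rho)(X^i)=0 .$$

So $\theta_j(\rho)-\rho_j\theta_0(\rho)$ vanishes for $\rho_j\in\{0,\frac12,1\}$. It has degree at most two in $\rho_j$, and therefore vanishes identically. Its coefficient of $\rho_j^2$ shows that $\theta_0$ does not depend on $\rho_j$.

This holds for every $1\le j<k$. Hence $\theta_0$ is a constant $\theta^{x'}\in E^*$, depending linearly on $x'$, and (4) becomes

$$f'_{x'}(w(\rho,z))=\theta^{x'}(\varphi^z(\rho))\qquad\text{whenever }H(z)=0.\tag{5}$$

*Step 3: these functionals span a small space defined over $K$.* Apply (5) to the test $2\rho_1X^i$ at $\rho=(1,\dots,1)$. It expresses $2\theta^{x'}(X^i)$ as the value of $f'_{x'}$ at a word with rational letters. If $x'$ is a standard basis vector, this value lies in $K$. If $x'\in V'$, it is zero by (3), since $Jx'\in V$.

Thus $\Theta'=\{\theta^{x'}:x'\in\mathbb R^{n'}\}$ has dimension at most $c$ and is spanned by vectors over $K$. Its annihilator $W\subseteq E$ has dimension at least $k-c\ge1$ and has a basis in $K[X]$.

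Every non-zero $\psi\in W$ has a root in $S$. Otherwise, Lemma 3(c) and (2) would give $\rho,z$ with $H(z)=0$ and $0\ne\varphi^z(\rho)\in W$. By (5), all free responses of $\Sigma'$ would vanish at $w(\rho,z)$. By (3), some free response of $\widehat\Sigma$ would not. This contradicts Lemma 2(a).

*Step 4: the polynomials in $W$ have a common root in $S$.* Let $h\in K[X]$ be the monic greatest common divisor of a basis of $W$ over $K$. Since $\dim W\le k-\deg h$, we have $\deg h\le c$.

The polynomials in $h^{-1}W$ have no common root. Choose a non-zero $\chi_1\in h^{-1}W$. A real vector space is not a finite union of proper subspaces, so some $\chi_2\in h^{-1}W$ vanishes at no real root of $\chi_1$.

The set

$$\{\chi_2(\alpha)/\chi_1(\alpha):\alpha\in S,\ \chi_1(\alpha)\ne0\}$$

has measure zero, being the image of a null set under a locally Lipschitz map. Choose $\lambda$ outside it with $\chi_2\ne\lambda\chi_1$. Then $\chi_2-\lambda\chi_1$ has no root in $S$. However, the non-zero polynomial $h(\chi_2-\lambda\chi_1)\in W$ has one.

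So $h(\alpha)=0$ for some $\alpha\in S$, and

$$[K(\alpha):K]\le\deg h\le c\le n'-n .$$

This completes the proof of Theorem 1. ∎

### D. Minimality results: proofs of Corollaries 1 and 2

Let $\Gamma$ be the compact null set of numbers in $[0,\frac12]$ that have a ternary expansion with digits 0 and 1. For $\beta\in\mathbb N^{\mathbb N}$, let $\alpha_\beta\in\Gamma$ have the digit sequence

$$0^{\beta(0)}1\,0^{\beta(1)}1\cdots .$$

The points of $\Gamma$ with a given prefix of length $l$ and value $a$ are exactly those in $[a,a+3^{-l}/2]$. For fixed $l$ these intervals are disjoint, so $\beta$ is computable from $\alpha_\beta$.

For a computable tree $\mathcal T$, put $S_{\mathcal T}=\{\alpha_\beta:\beta\text{ is an infinite path of }\mathcal T\}$. Its complement is the union of three families:

- the closed rational intervals disjoint from $\Gamma$, which are c.e. by compactness;
- the points of $\Gamma$ with finitely many digits 1, including $0$;
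- the intervals of the prefixes $0^{\sigma_0}1\cdots0^{\sigma_j}1$, for the finite sequences $\sigma\notin\mathcal T$.

Hence $S_{\mathcal T}$ is admissible, and a description can be computed from a program for $\mathcal T$.

*Proof of Corollary 1.* Apply Theorem 1 to $S_{\mathcal T}$. The resulting system is minimal if $\mathcal T$ has no infinite path. Otherwise it can be shortened by $k-1$ states. Hardness follows from (K).

Now let $\mathbb P$ be semialgebraic over $\mathbb Q$, and let $\Sigma$ be rational of positive dimension. Let $s$ be the vector of entries of an unknown system $\Sigma'$ of dimension $\dim\Sigma-1$. Smaller realizations can be padded to this dimension with unobservable states.

By (T), the condition $\mathcal B_T(\Sigma')=\mathcal B_T(\Sigma)$ is equivalent to a quantifier-free formula $\Phi_T(s)$ computable from $\Sigma$ and $T$. By Lemma 1, $\Sigma$ is non-minimal exactly when $\exists s\,\forall T\ \Phi_T(s)$. The sign of a rational polynomial at $s$ is arithmetical in a rational Cauchy sequence representing $s$. Hence non-minimality is $\Sigma^1_1$. ∎

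*Proof of Corollary 2.* By (K), take a computable tree $\mathcal T$ with infinite paths but no hyperarithmetical one. Let $K$ be the field of hyperarithmetical reals. Then $S_{\mathcal T}$ is non-empty and disjoint from $K$.

A real root of a non-zero polynomial is computable relative to its coefficients, so every real number algebraic over $K$ lies in $K$. All elements of $S_{\mathcal T}$ are therefore transcendental over $K$. Formula (1) gives $\dim_{\mathbb R}\mathcal B=n+1$ and $\dim_K\mathcal B=n+k$. ∎

### E. Finite scheduling sets: proofs of Theorems 2 and 3

*Proof of Theorem 2.* Let $s$ be the vector of entries of an unknown system $\Sigma'$ of dimension $n'$. For a fixed word of length $T+1$, the compatible pairs $(y,u)$ form the column space of a matrix whose entries are polynomials in $s$ over $\mathbb Q$. Equality with the corresponding space of $\Sigma$ is a condition on ranks.

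There are finitely many such words. So $\mathcal B_T(\Sigma')=\mathcal B_T(\Sigma)$ is expressed by a Boolean combination $\Phi_T(s)$ of polynomial *equations* over $\mathbb Q$. Such a formula is preserved by every field embedding, whether or not the embedding preserves order.

By assumption, any finitely many $\Phi_T$ have a common real solution. By the compactness theorem of first-order logic, all of them have a common solution $s$ in some real closed field. Write $\mathbb Q(s)=\mathbb Q(\tau,\zeta)$, where $\tau=(\tau_1,\dots,\tau_l)$ is algebraically independent and $\zeta$ is algebraic over $\mathbb Q(\tau)$. Let $M(\tau,Y)$ be the minimal polynomial of $\zeta$, with denominators cleared.

The set $Z=\{\tau'\in\mathbb R^l:M(\tau',Y)\text{ has a real root}\}$ has non-empty interior. Otherwise, being semialgebraic over $\mathbb Q$, it would lie in the zero set of a non-zero rational polynomial. By (T), that polynomial would vanish at $\tau$, which is impossible.

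By the Lindemann–Weierstrass theorem, the numbers $e^{\sqrt q}$ for primes $q$ are algebraically independent. Taking rational translates of $l$ of them gives a computable point $\tau'\in Z$ with algebraically independent coordinates. A real root $\zeta'$ of $M(\tau',Y)$ is also computable.

The assignment $(\tau,\zeta)\mapsto(\tau',\zeta')$ embeds $\mathbb Q(s)$ into the computable reals. The image of $s$ satisfies all $\Phi_T$, so it realizes $\mathcal B(\Sigma)$ by Lemma 1.

Taking $n'=\dim_{\mathbb R}\mathcal B(\Sigma)$ gives a minimal realization with computable entries. Taking $n'=\dim\Sigma-1$ shows that $\Sigma$ is minimal exactly when some $\Phi_T$ has no real solution. By (T), this is a c.e. condition. ∎

*Proof of Theorem 3.* The example rests on the classical fact that $\xi\mapsto\xi+1$ and $\xi\mapsto\alpha\xi$ represent the group $\mathbb Z\wr\mathbb Z$ faithfully exactly when $\alpha$ is transcendental. We give a direct argument.

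For a word $w$ over $\{1,2,3\}$, define $Q_w\in\mathbb Z[X]$ by starting from $0$ and letting the three letters act by

$$Q\mapsto-Q,\qquad Q\mapsto1-Q,\qquad Q\mapsto XQ .$$

Appending $12$ adds one, and appending $21$ subtracts one. By Horner's scheme, every integer polynomial is some $Q_w$.

Let $\|Q\|^2$ be the sum of the squared coefficients of $Q$. By induction on $w$, the word $w$ sends $(1,0,0)$ to $(1,Q_w(0),\|Q_w\|^2)$ in $\Sigma^*$. In $\Sigma^\alpha$, it sends $(1,0)$ to a non-zero multiple of $(1,Q_w(\alpha))$.

The two systems have the same zero-state response, since only the last coordinate is then active. With zero input, the output can be non-zero only at the first occurrence of mode 5. If no 4 precedes that occurrence, this sample is arbitrary in both systems.

Otherwise, let $w$ be the word between the last preceding 4 and the first 5. In $\Sigma^*$ the sample is arbitrary if $Q_w\ne0$ and zero if $Q_w=0$. In $\Sigma^\alpha$ the same holds with $Q_w(\alpha)$ in place of $Q_w$. The behaviors therefore agree when $\alpha$ is transcendental.

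Now let $\Sigma'$ be any realization of dimension at most two. The reachable state $(0,0,1)$ of $\Sigma^*$ has a free response $f_0$ which equals one on the words in $\{1,2,3\}^*5$ and zero elsewhere. By Lemma 2(b), $f'_b=f_0$ for some state $b$. By Lemma 2(a), some free response of $\Sigma'$ is non-zero at $425$, where $f_0$ vanishes. So $\Sigma'$ has two independent free responses, and is observable of dimension two.

Observability gives $A'(i)b=b$ for $i=1,2,3$. Also $C'(5)b=1$. Let $e$ span $\ker C'(5)$. Lemma 2(a), applied to $45$ and $425$, shows that the image of $A'(4)$ is $\mathbb Re$. Applied to $4w5$, it then gives

$$C'(5)A'(w)e=0\iff Q_w=0,\qquad w\in\{1,2,3\}^*.\tag{6}$$

Write $A'(i)e=\lambda_ie+\kappa_ib$ for $i=1,2,3$. If $\lambda_i=0$, then $C'(5)A'(w)e=\kappa_i$ for both $w=i$ and $w=i2$. But exactly one of $Q_i,Q_{i2}$ is zero, contradicting (6). Hence $\lambda_i\ne0$, and

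$$A'(i)(e+\xi b)=\lambda_i\big(e+T_i(\xi)b\big),\qquad T_i(\xi)=(\xi+\kappa_i)/\lambda_i .$$

Let $T_w$ be the composition of these maps along $w$. Then (6) says that $T_w(0)=0$ if and only if $Q_w=0$.

The words $1$ and $3$ give $T_1(\xi)=\eta\xi$ and $T_3(\xi)=\alpha\xi$, where $\eta=1/\lambda_1$ and $\alpha=1/\lambda_3$. Since $Q_2\ne0$, we may rescale $e$ so that $T_2(0)=1$. Then $Q_{22}=0$ forces $T_2(\xi)=1-\xi$. Next, $Q_{2112}=0$ gives $\eta^2=1$, and $Q_{212}=2$ gives $\eta\ne1$. So $\eta=-1$.

It follows that $T_w(0)=Q_w(\alpha)$ for all $w$. By (6), no non-zero integer polynomial vanishes at $\alpha$. Thus $\det A'(3)=\lambda_3=1/\alpha$ is transcendental. ∎

## V. Conclusions

Over split scheduling sets, in discrete time, behavioral minimality of LPV-SSAs admits no arithmetical criterion. A rational model may also have no minimal realization with computable entries. An effective minimization theory such as that of [1] must therefore restrict the scheduling set or the system matrices. For rational models over finite rational scheduling sets, computable entries suffice, while algebraic entries need not.

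The systems of Theorem 1 are large, because they contain a universal Diophantine polynomial, and the gaps we prove are additive. We do not know whether the ratio between the minimal dimensions over the computable reals and over $\mathbb R$ can be unbounded for rational models. Our lower bounds make no claim about convex scheduling sets or continuous time.
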